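# A branching descent algorithm for the global minimization of the Tikhonov–Phillips functional: weakly closed bilinear operators without a smallness condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Tikhonov–Phillips regularization for weakly sequentially closed operators between Hilbert spaces which are the sum of a linear and a bilinear operator. Ramlau's continuation method reaches a global minimizer if the solution satisfies a source condition with a small source element. We replace continuation by a descent method which branches along singular vectors and converges to the set of global minimizers for all data. Suppose in addition that the bilinear part satisfies a Schatten class bound, that a variational source condition of arbitrary size holds, and that $\alpha\sim\delta$. Then the number of iterations is polynomial in $1/\delta$ and in the inverse tolerance, independently of the dimension. Under the exponential time hypothesis, the degree of this polynomial is of optimal order in the worst case. If the source condition includes quadratic growth, $O(\delta^{-1/2})$ iterations suffice for a fixed tolerance. We prove the Schatten class bound for convolution and for the bilinear SPECT operator on $L^2$ of a bounded domain.

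## 1 Introduction

Let $X,Y$ be real Hilbert spaces. We want to recover a solution of an ill posed nonlinear equation

$$F(x)=y \tag{1}$$

from data $y^\delta$ with $\|y-y^\delta\|\le\delta$. Tikhonov–Phillips regularization approximates it by a global minimizer $x_\alpha^\delta$ of

$$\Phi_\alpha(x)=\|F(x)-y^\delta\|^2+\alpha\|x-\bar x\|^2 . \tag{2}$$

If $F'$ has Lipschitz constant $\gamma$ and a solution $x_*$ satisfies

$$x_*-\bar x=F'(x_*)^*\omega \tag{3}$$

with $\gamma\|\omega\|<1$, the choice $\alpha\sim\delta$ gives the error $O(\sqrt\delta)$ [8]. This estimate says nothing about local minimizers, and $\Phi_\alpha$ is in general not convex.

Ramlau [18, Theorem 2.8] showed for sums of linear and bilinear operators that steepest descent, applied along a decreasing sequence of regularization parameters, converges to a global minimizer if $\|\omega\|$ is small enough. The method was extended to twice differentiable operators under the name TIGRA [19], studied further by Kokurin [15, 16], and adapted to sparsity penalties [21]. As far as we know, all guarantees of this kind need a small source element. Some such restriction is unavoidable if one follows the minimizers continuously, since they may jump (Section 3.1).

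Error estimates are known under weaker conditions [1, 12, 14], but they presuppose a global minimizer. Convex lifting [2] solves the bilinear problem when the relaxed solution has rank one. Complete search methods exist for sufficiently regular problems in Hilbert space [13] and for discretized elliptic coefficient problems with exact data [10]. We know of no earlier method which minimizes (2) globally, for large source elements, at a cost that is polynomial in $1/\delta$ and independent of the dimension.

As in [18], we take $X=X_1\times X_2$ and

$$F(f,\mu)=Af+B(f,\mu), \tag{4}$$

with $A$ bounded and linear, and $B$ bounded and bilinear. **Throughout, $F$ is defined on all of $X$ and is weakly sequentially closed.** We write $\gamma=\|B\|$. For $v\in Y$ define $T_v:X_2\to X_1$ by

$$\langle T_v\mu,f\rangle=\langle v,B(f,\mu)\rangle . \tag{5}$$

This operator is compact (Lemma 2.1). Let $s_1(v)\ge s_2(v)\ge\dots$ be its singular values, padded with zeros, and put

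$$D(\varrho)=\inf\{m\ge1:\ s_1(v)+\dots+s_m(v)\le m/4\ \text{ for all }\|v\|\le\varrho\}. \tag{6}$$

The case $D(\varrho)=1$ is the smallness condition $\gamma\varrho\le1/4$. Our cost estimates only need $D(\varrho)<\infty$. By Hölder's inequality this holds for *every* $\varrho$, with $D(\varrho)\le\lceil(4b\varrho)^p\rceil$, if for some $1\le p<\infty$ and $b>0$

$$\|T_v\|_{S_p}:=\Big(\sum_j s_j(v)^p\Big)^{1/p}\le b\|v\|\qquad(v\in Y). \tag{7}$$

In place of (3) we use a variational source condition of the type introduced in [12]: there are a solution $x_*$ of (1) and numbers $\varrho_0,\kappa\ge0$ with

$$\kappa\|x-x_*\|^2\le\|x-\bar x\|^2-\|x_*-\bar x\|^2+2\varrho_0\|F(x)-y\|\qquad(x\in X). \tag{8}$$

The size of $\varrho_0$ is not restricted. For example, (3) with an arbitrary $\omega$ implies (8) with $\kappa>0$ if $x_*$ is the only $\bar x$-minimum-norm solution and $F'(x_*)$ is injective. The case $\kappa=0$ allows a continuum of minimum-norm solutions.

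We call $x$ an *$\varepsilon$-minimizer* if

$$\Phi_\alpha(x)\le\min\Phi_\alpha+\varepsilon^2\alpha^2 . \tag{9}$$

For $\alpha\sim\delta$ the tolerance is thus a multiple of the squared noise level. We prove the following.

- For all $y^\delta,\alpha,\varepsilon$, our algorithm finds an $\varepsilon$-minimizer in finitely many steps. As $\varepsilon\to0$, its output approaches the set of global minimizers in norm. No source condition is needed (Theorem 2.7).
- Under (7), (8) and $\alpha\sim\delta$, it needs $O((\varepsilon\sqrt\delta)^{-26D-1})$ iterations, where $D=D(\varrho)$ for a fixed $\varrho$. If $\kappa>0$, it needs $O(\varepsilon^{-26D-1}\delta^{-1/2})$ iterations (Corollary 2.8). The order $\delta^{-1/2}$ is that of the conjugate gradient method for *linear* problems satisfying (3) [7, Chapter 7].
- For $\kappa=0$ and $\varepsilon=\delta$, no algorithm achieves an exponent $o(D)$ unless the exponential time hypothesis fails (Theorem 3.1).
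- The convolution operator and the SPECT operator considered in [18] satisfy (7) on $L^2$ of a bounded domain (Section 3.3).

The upper bounds count operations in exact arithmetic, and their constants grow at least exponentially with $D$. They are complexity results, and we report no numerical experiments.

The main idea is an alternative. If a ball contains a global minimizer, then either a descent step yields a smaller ball containing it, or a jump along the leading singular vectors of some $T_v$ does. We follow all possibilities. Jumps in a space of higher dimension are more numerous but shrink the ball more, and (6) balances the two effects.

Several tools are borrowed: exact penalization [3], the prox-linear step (see [6]), the primal–dual iteration of Chambolle and Pock [4], and randomized range finding [9]. Branching in the negative eigenspace of a fixed quadratic form appears in [20], whereas here the space changes at every step. Condition (6) is a quantitative relative of the $p$-convexity studied in [11].

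## 2 Convergence of a branching descent method for bilinear operator equations

### 2.1 Source conditions and residual estimates

Define the self-adjoint operator $Q_v(h_1,h_2)=(T_vh_2,T_v^*h_1)$ on $X$. Its nonzero eigenvalues are the nonzero numbers $\pm s_j(v)$, and $\|Q_v\|\le\gamma\|v\|$. From (4) we get

$$\langle v,F(z+h)-F(z)-F'(z)h\rangle=\tfrac12\langle Q_vh,h\rangle,\qquad (F'(z+h)-F'(z))^*v=Q_vh. \tag{10}$$

In particular, $\gamma$ is a Lipschitz constant of $F'$.

**Lemma 2.1** *For an operator (4), weak sequential closedness, weak sequential continuity, and compactness of all $T_v$ are equivalent.*

Proof: Since $F$ is bounded on bounded sets, the first two properties are equivalent by a subsequence argument. By (5), the third implies the second. Conversely, assume weak continuity and let $\mu_n\rightharpoonup0$. Then $T_v\mu_n\rightharpoonup0$, so $\|T_v\mu_n\|^2=\langle v,B(T_v\mu_n,\mu_n)\rangle\to0$. □

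Consequently both terms of (2) are weakly sequentially lower semicontinuous, and minimizers exist. Along a weakly convergent minimizing sequence, each term must converge to its value at the limit. Hence every minimizing sequence has a subsequence which converges in norm to a global minimizer.

The next result relates (3) to (8). Its second part is a standard argument from the theory of exact penalties.

**Proposition 2.2** *Let $x_*$ solve (1) and satisfy (3).*

1. *If $\|T_\omega\|\le1$, then (8) holds with $\varrho_0=\|\omega\|$ and $\kappa=1-\|T_\omega\|$.*
2. *Let $x_*$ be the only $\bar x$-minimum-norm solution, and let $\langle Q_\omega h,h\rangle<\|h\|^2$ for all nonzero $h\in\ker F'(x_*)$. Then (8) holds with some $\varrho_0$ and some $\kappa>0$.*

Proof: For $h=x-x_*$, (3) and (10) give

$$\|x-\bar x\|^2-\|x_*-\bar x\|^2=\|h\|^2-\langle Q_\omega h,h\rangle+2\langle\omega,F(x)-y\rangle. \tag{11}$$

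This proves the first part. If the second fails, there are $x_n=x_*+h_n$, $n\ge2$, with $h_n\neq0$ and

$$\|x_n-\bar x\|^2-\|x_*-\bar x\|^2+2n\|F(x_n)-y\|<\|h_n\|^2/n .$$

It follows that $\|h_n\|\le4\|x_*-\bar x\|$, that $F(x_n)\to y$, and that $\limsup\|x_n-\bar x\|\le\|x_*-\bar x\|$. Every weak cluster point of $(x_n)$ is therefore a minimum-norm solution. Thus $x_n\rightharpoonup x_*$, and the bound on the norms gives $h_n\to0$.

Pass to a subsequence with $u_n=h_n/\|h_n\|\rightharpoonup u$. By (11),

$$1-\langle Q_\omega u_n,u_n\rangle+2(n-\|\omega\|)\frac{\|F(x_n)-y\|}{\|h_n\|^2}<\frac1n .$$

Hence $\|F(x_n)-y\|=o(\|h_n\|^2)$. This gives $\|F'(x_*)u_n\|=O(\|h_n\|)$, so $F'(x_*)u=0$. Since $Q_\omega$ is compact, the inequality also gives $\langle Q_\omega u,u\rangle\ge1\ge\|u\|^2$. In particular $u\ne0$, which contradicts the assumption. □

Now fix $\alpha>0$ and $y^\delta$. Put $t(x)=\|F(x)-y^\delta\|$, $\Delta=t(\bar x)$, and

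$$\varrho_*=\sup\{t(x)/\beta:\ \beta\ge\alpha,\ x\text{ a global minimizer of }\Phi_\beta\}. \tag{12}$$

Then

$$\varrho_*\le\Delta/\alpha\quad\text{always},\qquad \varrho_*\le2\varrho_0+\delta/\alpha\quad\text{under (8)}. \tag{13}$$

The first bound follows by comparing a minimizer with $\bar x$. For the second, comparison with $x_*$ and (8) give $t^2\le\delta^2+2\beta\varrho_0(t+\delta)$, and hence $t\le\delta+2\beta\varrho_0$.

### 2.2 A truncation of the Tikhonov–Phillips functional

The nonconvex part of the second derivative of $\Phi_\alpha/(2\alpha)$ is $-Q_v$, where $v=(y^\delta-F(x))/\alpha$. This multiplier is large far from the minimizers, so we truncate it. For $\varrho>0$ let

$$\ell(x,v)=\tfrac12\|x-\bar x\|^2+\langle v,y^\delta-F(x)\rangle-\tfrac\alpha2\|v\|^2,\qquad H_\varrho(x)=\max_{\|v\|\le\varrho}\ell(x,v). \tag{14}$$

This replaces the squared residual by Huber's function. We have $H_\varrho\le\Phi_\alpha/(2\alpha)$, with equality where $t(x)\le\alpha\varrho$. At all other points,

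$$H_\varrho(x)=\tfrac12\|x-\bar x\|^2+\varrho\, t(x)-\tfrac12\alpha\varrho^2 .$$

In both cases

$$H_\varrho(x)=\min_{\beta\ge\alpha}\Big\{\frac{\Phi_\beta(x)}{2\beta}+\frac{(\beta-\alpha)\varrho^2}{2}\Big\}, \tag{15}$$

and the minimum is attained at $\beta=\max\{\alpha,t(x)/\varrho\}$. The functional $H_\varrho$ is coercive and weakly sequentially lower semicontinuous, so it has minimizers.

**Proposition 2.3** *Let $\varepsilon>0$ and*

$$H_\varrho(x)\le\min H_\varrho+\alpha\varepsilon^2/2. \tag{16}$$

*If $t(x)\le\alpha\varrho$, then $x$ is an $\varepsilon$-minimizer. If $\varrho\ge\varrho_*+\varepsilon$, then $t(x)\le\alpha\varrho$ holds automatically.*

Proof: The first assertion follows from $H_\varrho(x)=\Phi_\alpha(x)/(2\alpha)$ and $\min H_\varrho\le\min\Phi_\alpha/(2\alpha)$.

For the second, let $\varrho_*<\varrho'<\varrho$ and let $x'$ minimize $H_{\varrho'}$. If $t(x')>\alpha\varrho'$, then by (15) the point $x'$ minimizes $\Phi_\beta$ for $\beta=t(x')/\varrho'$. This contradicts (12). Therefore

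$$\min H_{\varrho'}=\Phi_\alpha(x')/(2\alpha)\ge\min H_\varrho .$$

If $t(x)>\alpha\varrho$, we conclude that

$$H_\varrho(x)-\min H_\varrho\ge H_\varrho(x)-H_{\varrho'}(x)=(\varrho-\varrho')(t(x)-\alpha\varrho)+\tfrac\alpha2(\varrho-\varrho')^2 .$$

As $\varrho'\downarrow\varrho_*$, the right side tends to a number larger than $\alpha\varepsilon^2/2$, contrary to (16). □

### 2.3 Analysis of the descent and splitting steps

Fix $\varrho>0$, write $H=H_\varrho$, and let $\mathcal M$ be the set of global minimizers of $H$. Put

$$\lambda=\gamma\varrho,\qquad a=\frac1{4(1+\lambda)},\qquad r_0=\max\{1,\sqrt{2\varrho\Delta}\},\qquad K=1+\|F'(\bar x)\|+\gamma r_0 .$$

Closed balls are denoted by $B_r(z)$. For $x\in\mathcal M$ we have $\frac12\|x-\bar x\|^2\le H(x)\le H(\bar x)\le\varrho\Delta$. Thus $\mathcal M\subset\mathcal C:=B_{r_0}(\bar x)$. Moreover, $\|F'(z)\|\le K$ on $\mathcal C$.

For $z\in\mathcal C$ consider the convex–concave model

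$$\begin{aligned}\mathcal L(d,v)&=\tfrac12\|z+d-\bar x\|^2+\tfrac\lambda2\|d\|^2+\langle v,y^\delta-F(z)-F'(z)d\rangle-\tfrac\alpha2\|v\|^2\\&=\ell(z+d,v)+\tfrac12\langle(\lambda I+Q_v)d,d\rangle .\end{aligned} \tag{17}$$

Let $\Pi_r$ denote the projection onto the ball of radius $r$ about zero.

**The descent step on $B_R(z)$.** Set $\tau_1=R/(K\varrho)$, $\tau_2=\varrho/(KR)$ and $N=\lceil32K\varrho/R\rceil$. Starting from $d_0=0$, $v_0=0$, perform $N$ *inner iterations*

$$\begin{aligned}d_{i+1}&=\Pi_R\,\frac{d_i+\tau_1\big(F'(z)^*v_i-(z-\bar x)\big)}{1+\tau_1(1+\lambda)},\\ v_{i+1}&=\Pi_\varrho\,\frac{v_i+\tau_2\big(y^\delta-F(z)-F'(z)(2d_{i+1}-d_i)\big)}{1+\tau_2\alpha}.\end{aligned} \tag{18}$$

Let $(\tilde d,\tilde v)$ be the mean of $(d_i,v_i)$ over $1\le i\le N$. The step returns $\tilde v$, the *trial point* $\tilde z=z+\tilde d$, and

$$z^+=z+d^+,\qquad d^+=\Pi_R\,\frac{F'(z)^*\tilde v-(z-\bar x)}{1+\lambda}.$$

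Thus $z^+$ is a steepest descent update in which $\tilde v$ takes the place of the scaled residual.

**Proposition 2.4** *For every $x=z+h$ with $\|h\|\le R$,*

$$2\big(H(\tilde z)-H(x)\big)+(1+\lambda)\|x-z^+\|^2\le(\lambda+\tfrac18)R^2+\langle Q_{\tilde v}h,h\rangle. \tag{19}$$

*In particular, if $B_R(z)$ meets $\mathcal M$, then*

$$H(\tilde z)\le\min H+(1+\lambda)R^2. \tag{20}$$

Proof: We first derive the estimate of [4] in our setting. Let $w=(d,v)$ with $\|d\|\le R$ and $\|v\|\le\varrho$, and write $w_i=(d_i,v_i)$. On the respective balls, $d_{i+1}$ minimizes $\mathcal L(\cdot,v_i)+\|\cdot-d_i\|^2/(2\tau_1)$, and $v_{i+1}$ maximizes $\mathcal L(2d_{i+1}-d_i,\cdot)-\|\cdot-v_i\|^2/(2\tau_2)$. The optimality conditions, together with convexity and concavity, give

$$\begin{aligned}\mathcal L(w_{i+1})-\mathcal L(d,v_{i+1})&\le\langle(d_{i+1}-d_i)/\tau_1+F'(z)^*(v_{i+1}-v_i),\,d-d_{i+1}\rangle,\\ \mathcal L(d_{i+1},v)-\mathcal L(w_{i+1})&\le\langle(v_{i+1}-v_i)/\tau_2+F'(z)(d_{i+1}-d_i),\,v-v_{i+1}\rangle.\end{aligned}$$

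The quadratic form $|w|^2=\|d\|^2/\tau_1+\|v\|^2/\tau_2+2\langle v,F'(z)d\rangle$ is nonnegative on $X\times Y$, because $\tau_1\tau_2K^2=1$. The two right sides add up to

$$\tfrac12\big(|w-w_i|^2-|w-w_{i+1}|^2-|w_{i+1}-w_i|^2\big).$$

Summing over $i$ and using Jensen's inequality, we obtain

$$\mathcal L(\tilde d,v)-\mathcal L(d,\tilde v)\le\frac{|w|^2}{2N}\le\frac{2K\varrho R}{N}\le\frac{R^2}{16}.$$

For $\|v\|\le\varrho$ we have $\lambda I+Q_v\ge0$, so $\ell(\tilde z,v)\le\mathcal L(\tilde d,v)$. Maximizing over $v$ and taking $d=d^+$ gives

$$H(\tilde z)\le\mathcal L(d^+,\tilde v)+R^2/16 .$$

The vector $d^+$ minimizes the $(1+\lambda)$-strongly convex function $\mathcal L(\cdot,\tilde v)$ on $B_R(0)$. Hence, by (17),

$$\mathcal L(d^+,\tilde v)+\tfrac{1+\lambda}2\|h-d^+\|^2\le\mathcal L(h,\tilde v)\le H(x)+\tfrac\lambda2R^2+\tfrac12\langle Q_{\tilde v}h,h\rangle .$$

The last two estimates prove (19). Since $\|Q_{\tilde v}\|\le\lambda$, (20) follows. □

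By (19), the descent step shrinks the ball around a minimizer unless $\langle Q_{\tilde v}h,h\rangle$ is large. The following construction deals with that case.

**Splitting $B_R(z)$.** Perform the descent step. Choose an orthogonal projection $P$ such that

$$S=PQ_{\tilde v}P\quad\text{satisfies}\quad\|Q_{\tilde v}-S\|\le1/8. \tag{21}$$

One can always take $P=I$. A cheaper choice is given in Proposition 2.9.

Let $\sigma_1\ge\sigma_2\ge\dots$ be the positive eigenvalues of $S$, with orthonormal eigenvectors $e_j$, and pad the sequence with zeros. The min–max principle gives $\sigma_j\le s_j(\tilde v)$. Let $m\ge1$ be the least integer with $\sigma_1+\dots+\sigma_m\le m/4$. It exists because $\sigma_j\to0$, and $m\le D(\varrho)$. Put

$$\theta_j=a+j/m,\qquad J=\{j\ge1:\ \sigma_j>0,\ \theta_j<1\}.$$

For $j\in J$, let $U_j$ be a maximal set of unit vectors in $E_j=\operatorname{span}\{e_1,\dots,e_j\}$ with mutual distances larger than $1$. Comparing volumes gives $|U_j|\le3^j$. By maximality, each unit vector $e\in E_j$ satisfies $\langle u,e\rangle\ge1/2$ for some $u\in U_j$.

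The *children* of $B_R(z)$ are the balls with the following centres and radii:

$$\big(z^+,\ R\sqrt{1-a}\big),\qquad \big(z+\tfrac12\sqrt{\theta_j}\,Ru,\ R\sqrt{1-\theta_j/4}\big)\quad(j\in J,\ u\in U_j). \tag{22}$$

Finally, each centre is projected onto $\mathcal C$. This does not increase its distance from any point of $\mathcal M$.

**Proposition 2.5** *The children cover $\mathcal M\cap B_R(z)$. If $D=D(\varrho)<\infty$, their radii $R'$ satisfy*

$$\sum_{\text{children}}(R'/R)^{20D}\le\tfrac12. \tag{23}$$

Proof: Let $x=z+h\in\mathcal M$ with $\|h\|\le R$, and let $P_j$ be the orthogonal projection onto the span of $e_1,\dots,e_j$.

Suppose first that $\|P_jh\|^2>\theta_jR^2$ for some $j\in J$. Then some $u\in U_j$ has $\langle u,h\rangle\ge c:=\frac12\sqrt{\theta_j}R$. Therefore

$$\|h-cu\|^2\le R^2-c^2=(1-\theta_j/4)R^2,$$

and $x$ lies in the corresponding child.

Otherwise,

$$\|P_jh\|^2\le\big(a+\min\{1,j/m\}\big)R^2\qquad\text{whenever }\sigma_j>0,$$

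because for such $j$ outside $J$ the bracket is at least $1$. Summation by parts gives

$$\langle Sh,h\rangle\le\sum_{j:\,\sigma_j>0}(\sigma_j-\sigma_{j+1})\|P_jh\|^2\le\Big(a\sigma_1+\frac1m\sum_{j\le m}\sigma_j\Big)R^2\le\frac{R^2}2,$$

where we used $a\sigma_1\le a\lambda\le1/4$. By (21), $\langle Q_{\tilde v}h,h\rangle\le\frac58R^2$. Since $H(\tilde z)\ge H(x)$, inequality (19) yields

$$\|x-z^+\|^2\le\frac{\lambda+3/4}{1+\lambda}R^2=(1-a)R^2 .$$

So $x$ lies in the first child.

To prove (23), note that $\lambda=\sup_{\|v\|\le\varrho}s_1(v)\le D/4$. Hence $a\ge1/(5D)$. Also $\theta_j\ge j/D$. The sum in (23) is therefore at most

$$(1-a)^{10D}+\sum_{j\in J}3^j(1-\theta_j/4)^{10D}\le e^{-2}+\sum_{j\ge1}(3e^{-5/2})^j<0.14+0.33<\tfrac12 .\qquad\square$$

To **halve** a ball $B_r(z)$, we split it and then keep splitting every descendant whose radius exceeds $r/2$. The result is the set of centres of the unsplit descendants.

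**Proposition 2.6** *Halving terminates, and the balls of radius $r/2$ about the resulting centres cover $\mathcal M\cap B_r(z)$. If $D=D(\varrho)<\infty$, at most $G=2^{26D}$ balls occur in the process.*

Proof: Each ball has finitely many children, and their radii satisfy $\sqrt3/2\le R'/R\le\sqrt{1-a/4}$. The tree of balls is therefore finite. The covering property follows from Proposition 2.5.

By (23), the sum of $(R/r)^{20D}$ over the $k$-th generation is at most $2^{-k}$. Every radius is at least $\sqrt3\,r/4$. So there are at most $2(16/3)^{10D}\le2^{26D}$ balls. □

### 2.4 A global minimization process

Let $r_n=2^{-n}r_0$ and $r_{\min}=\varepsilon\sqrt{\alpha/(2+2\lambda)}$. Let $n_*$ be the least $n\ge0$ with $r_n\le r_{\min}$. We call the following algorithm TP/BD (Tikhonov–Phillips/Branching Descent).

- Given $y^\delta,\alpha,\varepsilon,\varrho$, set $Z=\{\bar x\}$ and $i=n=0$.
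- Repeat:
  1. Perform the descent step on $B_{r_n}(z)$ for each $z\in Z$. Let $\hat x$ be one of these trial points with the least value of $H$. If $n=n_*$, stop and return $\hat x$.
  2. Remove from $Z$ every $z$ with $H(\tilde z)>H(\hat x)+(1+\lambda)r_n^2$.
  3. If $r_n+\operatorname{diam}Z\le r_{i+1}$, *restart*: keep one element of $Z$, increase $i$ by one, and set $n=i$. Otherwise halve all balls $B_{r_n}(z)$, $z\in Z$, let $Z$ be the set of resulting centres, and increase $n$ by one.

The algorithm uses neither $D$ nor $\kappa$. Each inner iteration applies $F'(z)$ and its adjoint once. A descent step needs in addition a bounded number of operator evaluations, and a splitting needs finitely many eigenpairs of $S$.

Put $\Theta_0=1+2r_0/r_{\min}$, so that $2^{n_*}\le\Theta_0$. Our main result reads as follows.

**Theorem 2.7** *Let $F$ be a weakly sequentially closed operator of the form (4), let $y^\delta\in Y$, and let $\alpha,\varepsilon,\varrho>0$.*

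1. *TP/BD terminates. If $\|F(\hat x)-y^\delta\|\le\alpha\varrho$, then $\hat x$ is an $\varepsilon$-minimizer. This is the case whenever $\varrho\ge\varrho_*+\varepsilon$, for instance for $\varrho=\Delta/\alpha+\varepsilon$. For such choices, the distance from $\hat x$ to the set of global minimizers of $\Phi_\alpha$ tends to zero as $\varepsilon\to0$.*

2. *If $D=D(\varrho)<\infty$, then TP/BD performs at most*
$$4(n_*+1)\,\Theta^{26D}\ \text{ descent steps and }\ 8(1+32K\varrho)\,\Theta_0\,\Theta^{26D}\ \text{ inner iterations}, \tag{24}$$
*where $\Theta=\Theta_0$.*

3. *Assume in addition that $\|y-y^\delta\|\le\delta$ and that (8) holds with $\kappa>0$ and $\varrho_0\le\varrho$. Put $c_\kappa=\sqrt{(5+4\lambda)/\kappa}$. Then (24) also holds with*
$$\Theta=(12+8c_\kappa)\Big(1+2\sqrt{2+2\lambda}\;\frac{\varrho_0+\delta/\alpha}{\varepsilon}\Big), \tag{25}$$
*and $\kappa\|\hat x-x_*\|^2\le\alpha\varepsilon^2+(\delta+\alpha\varrho_0)^2/\alpha$.*

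Proof: *Part 1.* We claim that the balls $B_{r_n}(z)$, $z\in Z$, always cover $\mathcal M$. This is true initially. By (20), step 2 never removes a ball which meets $\mathcal M$. At a restart, the new ball contains all remaining old balls. Halving preserves the covering by Proposition 2.6.

The claim and (20) show that in every pass

$$H(\hat x)\le\min H+(1+\lambda)r_n^2. \tag{26}$$

A restart is possible only when $n\ge i+1$. Thus $0\le i\le n\le n_*$ throughout, and the pair $(i,n)$ increases lexicographically. Each pass is finite, so the algorithm terminates. For $n=n_*$, (26) implies (16). The remaining assertions follow from Proposition 2.3, from (13), and from the property of minimizing sequences stated after Lemma 2.1.

*Part 2.* In the pass with indices $(i,n)$ we have $|Z|\le G^{n-i}$. Charge to this pass the descent steps of its step 1 and those of the halvings, if any, which immediately preceded it. These are at most $2G^{n-i}$ steps. All of them act on balls of radius at least $r_n$. Since $r_0\ge1$, each has at most $(1+32K\varrho)2^n$ inner iterations.

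Suppose that $2^{n-i}\le\Theta$ in every pass. For fixed $n$, summation over $i$ gives at most $4\Theta^{26D}$ descent steps. Summation over $n\le n_*$ then gives (24). The choice $\Theta=\Theta_0$ is always admissible.

*Part 3.* Put $\xi=(\delta+\alpha\varrho_0)/\sqrt\alpha$. Since $\varrho\ge\varrho_0$, definition (14) gives

$$2H(x)\ge\|x-\bar x\|^2+2\varrho_0\big(\|F(x)-y\|-\delta\big)-\alpha\varrho_0^2 .$$

On the other hand, $2\min H\le2H(x_*)\le\|x_*-\bar x\|^2+\delta^2/\alpha$. With (8) we obtain

$$\kappa\|x-x_*\|^2\le2\big(H(x)-\min H\big)+\xi^2\qquad(x\in X). \tag{27}$$

Together with (16), this proves the error estimate.

Consider a pass with $n<n_*$ and $r_n\ge\xi$. By (26), each $z$ which survives step 2 has $H(\tilde z)\le\min H+2(1+\lambda)r_n^2$. Then (27) gives $\|\tilde z-x_*\|\le c_\kappa r_n$. As $\|z-\tilde z\|\le r_n$, it follows that

$$r_n+\operatorname{diam}Z\le(3+2c_\kappa)r_n .$$

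Let $k_0$ be the least integer with $2^{k_0}\ge6+4c_\kappa$. If the pass has $n=i+k_0$, the right side is at most $r_{i+1}$, and a restart occurs.

A pass $(i,n)$ with $n>i+k_0$ is preceded by the pass $(i,i+k_0)$ without a restart. It can therefore occur only if $r_{i+k_0}<\xi$. Since $1\le n\le n_*$, we also have $r_n>r_{\min}/2$, so

$$2^{n-i}=2^{k_0}\,r_{i+k_0}/r_n\le2^{k_0}\cdot2\xi/r_{\min}.$$

Thus every pass satisfies $2^{n-i}\le2^{k_0}(1+2\xi/r_{\min})$. This is at most the number (25), and the count of part 2 applies. □

For $\alpha=c\delta$, the number (25) does not depend on $\delta$, while $\Theta_0=O(1/(\varepsilon\sqrt\delta))$. Using (13), we arrive at the following bounds.

**Corollary 2.8** *Assume (8). Let $0<\delta,\varepsilon\le1$ and $\alpha=c\delta$. Fix $\varrho\ge2\varrho_0+1/c+1$ and assume $D=D(\varrho)<\infty$, which holds under (7). Then TP/BD returns an $\varepsilon$-minimizer after*

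$$O\big((\varepsilon\sqrt\delta)^{-26D-1}\big)$$

*inner iterations. If $\kappa>0$, it needs only*

$$O\big(\varepsilon^{-26D-1}\delta^{-1/2}\big)$$

*inner iterations and $O(\varepsilon^{-26D}\log(2/(\varepsilon\delta)))$ splittings, and $\|\hat x-x_*\|=O(\sqrt\delta)$. The constants depend only on $c,\varrho,D,\gamma,\|F'(\bar x)\|$, $\|F(\bar x)-y\|$ and, in the second case, $\kappa$.*

For a discretized problem satisfying (7), the eigenvalue problems can also be reduced to a size independent of the dimension. Since Schatten norms decrease with $p$, we may assume that $p$ is an even integer.

**Proposition 2.9** *Let $\dim X<\infty$, let (7) hold with an even integer $p$, and let $\|v\|\le\varrho$. Put $W=\lceil24(16b\varrho)^{2p}\rceil$. Apply $Q_v^{p/2}$ to $kW$ independent standard Gaussian vectors, and let $P$ project onto the span of the results. Then $\|Q_v-PQ_vP\|\le1/8$ with probability at least $1-2^{-k}$.*

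Proof: The resulting vectors $g_j$ are Gaussian with covariance $C=Q_v^p$, and $\operatorname{tr}C\le2(b\varrho)^p$. For a group of $W$ of them, put $\hat C=W^{-1}\sum g_j\otimes g_j$. Then

$$\mathbb E\|\hat C-C\|_{S_2}^2\le\mathbb E\|g_1\|^4/W\le3(\operatorname{tr}C)^2/W\le\tfrac12\,16^{-2p}.$$

By Markov's inequality and independence, with probability at least $1-2^{-k}$ one of the $k$ groups has $\|\hat C-C\|\le16^{-p}$. In that event, Jensen's inequality gives for every unit vector $h$ with $Ph=0$

$$\|Q_vh\|^p\le\langle Ch,h\rangle=\langle(C-\hat C)h,h\rangle\le16^{-p}.$$

Therefore $\|Q_v-PQ_vP\|\le2\|Q_v(I-P)\|\le1/8$. □

With this choice of $P$, a splitting needs at most $(p/2+1)kW$ applications of $Q_v$ and an eigenvalue problem of size at most $kW$. By (10), an application of $Q_v$ costs two adjoint derivatives.

Let $N_s$ be the first bound in (24). A run is correct up to the first violation of (21), so the probability of any violation is at most $2^{-k}N_s$. Take $k=\lceil\log_2(N_s/\delta)\rceil$. In the situation of Corollary 2.8, with (7), $\kappa>0$ and fixed $\varepsilon$, all splittings together then need only $O(\log^2(2/\delta))$ additional evaluations. Hence **$O(\delta^{-1/2})$ evaluations of $F$, $F'$ and $F'^*$ in total give an $\varepsilon$-minimizer with probability at least $1-\delta$**, with a constant independent of $\dim X$.

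**Remark 2.10**

1. If $\gamma\varrho\le1/4$, then $J$ is always empty and TP/BD follows a single path. Under (3) with $0<\gamma\|\omega\|\le1/16$, this applies to $\alpha=\delta/\|\omega\|$, $\varepsilon\le\|\omega\|$ and $\varrho=4\|\omega\|$.
2. No bound on $\varrho_0$ has to be known. One can interleave the runs with $\varrho=2^k$, $k\ge1$, giving the $k$-th run the share $2^{-k}$ of the work, and accept the first output which passes the residual test of Theorem 2.7. This costs a factor independent of $\delta$ and $\varepsilon$.

## 3 Examples

The first example shows why continuation is not enough. The second concerns the exponent in Corollary 2.8. Finally, we verify (7) in two applications.

### 3.1 A two-dimensional problem

Let $F(f,\mu)=(f/4,\,f\mu)$ on $\mathbb R^2$, with $y^\delta=y=(1/4,1)$ and $\bar x=(-1,-1)$. The only solution is $x_*=(1,1)$. The derivative $F'(x_*)$ is invertible, and (3) holds with $\omega=(0,2)$, so $\gamma\|\omega\|=2$. By Proposition 2.2, Corollary 2.8 applies with $\kappa>0$.

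For every $\beta>0$ we have $\Phi_\beta(\bar x)=1/4$, whereas $\Phi_\beta\ge1$ on the line $f=0$. For $\beta>1/4$, all global minimizers have distance less than $1$ from $\bar x$, so they lie in the half plane $f<0$. In this half plane $\Phi_\beta>1/16$, while $\Phi_\beta(x_*)=8\beta$. For $\beta\le1/128$, all global minimizers therefore lie in $f>0$. They have jumped over a barrier which no continuous descent path from $\bar x$ can cross, however slowly $\beta$ is decreased.

### 3.2 A family of hard problems

The exponential time hypothesis (ETH) states that 3-SAT cannot be solved in time subexponential in the number of variables. It implies that no algorithm decides in time $g(k)n^{o(k)}$, with $g$ computable, whether a graph on $n$ vertices has a clique of size $k$ [5]. In this subsection, time refers to Turing machines.

**Theorem 3.1** *Consider finite dimensional problems (4) with rational data, $\bar x=0$, $\|y\|=1$, $\|A\|\le4$ and $\|B\|\le\sqrt2$, which satisfy (8) with $\varrho_0=1$ and $\kappa=0$. Let $\alpha=\varepsilon=\delta\le1$, let $D=D(4)$, and let $\Lambda$ be the input length. Under ETH, no algorithm finds an $\varepsilon$-minimizer for all these problems in time $g(D)(\Lambda/\delta)^{o(D)}$ with $g$ computable.*

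Proof: Take a graph on $\{1,\dots,n\}$ and $2\le k\le n$. Put

$$w=8k^2,\qquad M=12wkn^3,\qquad c_u=3w(u+2nu^2)\quad(1\le u\le n).$$

The sum $c_u+c_{u'}$ determines $u+u'$ and $u^2+u'^2$, and hence the pair $\{u,u'\}$.

On $X_2=\mathbb R^{k+1}$, with coordinates $\mu_0,\dots,\mu_k$, consider the following linear forms $L$, at most $k^2$ in number:

- $L\mu=\mu_\nu$ for $1\le\nu\le k$, with *admissible values* $c_1,\dots,c_n$;
- $L\mu=\mu_\nu+\mu_{\nu'}$ for $1\le\nu<\nu'\le k$, with admissible values $c_u+c_{u'}$, where $\{u,u'\}$ is an edge.

Let $\mathcal I$ be the set of pairs $(L,j)$, where $j$ is an integer with $|j|\le4M$ and distance at least $w$ from all admissible values of $L$. Then $1\le|\mathcal I|\le9k^2M\le M^2/2$. For $f=(f^0,(f_{L,j}))\in X_1=\mathbb R^{k+1}\times\mathbb R^{\mathcal I}$ define

$$F(f,\mu)=\Big(\langle f^0,\mu\rangle,\ \big((L\mu-j/M)f_{L,j}\big)_{(L,j)\in\mathcal I}\Big).$$

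Set $\alpha=\varepsilon=\delta=M^{-2}$, $\eta=\alpha/|\mathcal I|$, $y=(1,0,\dots,0)$ and $y^\delta=(1,\eta,\dots,\eta)$. The bounds on $A$, $B$ and the noise hold.

Let $x_*$ have $f^0=\mu=(1,0,\dots,0)$ and all $f_{L,j}=0$. Then (8) holds, because

$$\|x\|^2-\|x_*\|^2\ge2\langle f^0,\mu\rangle-2\ge-2\|F(x)-y\| .$$

Each $T_v$ has rank at most $k+1$, so $D\le\lceil16\sqrt2(k+1)\rceil$. Both $\Lambda$ and $1/\delta$ are bounded by a fixed power of $n$.

Put $\zeta=\|\mu\|^2+\alpha$ and $\phi_0=2\alpha-\alpha^2$. Minimizing the quadratic function $\Phi_\alpha(\cdot,\mu)$ gives

$$\min_f\Phi_\alpha(f,\mu)=\phi_0+\alpha\frac{(\zeta-1)^2}{\zeta}+\eta^2\sum_{(L,j)\in\mathcal I}\frac1{1+(ML\mu-j)^2}. \tag{28}$$

Suppose that $u_1,\dots,u_k$ form a clique. Take $\mu_\nu=c_{u_\nu}/M$. Since $c_u\le9wn^3$, we can choose $\mu_0$ so that $\zeta=1$. Every $ML\mu$ is admissible, so each form contributes at most $2\sum_{j\ge w}j^{-2}\le4/w$ to the sum in (28). Hence $\min\Phi_\alpha\le\phi_0+\eta^2/2$. As $\varepsilon^2\alpha^2\le\eta^2/4$, every $\varepsilon$-minimizer satisfies

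$$\Phi_\alpha(f,\mu)<\phi_0+\tfrac45\eta^2. \tag{29}$$

Conversely, suppose that (29) holds at some point. Since $\eta^2\le\alpha$, (28) gives $(\zeta-1)^2<\zeta$. Thus $\|\mu\|<2$, and $|ML\mu|<4M$ for every $L$. Let $j$ be an integer nearest to $ML\mu$. Then $(L,j)\notin\mathcal I$, for otherwise its term in the sum would be at least $4/5$. So $ML\mu$ has distance less than $w$ from an admissible value.

In particular, there are vertices $u_\nu$ with $|M\mu_\nu-c_{u_\nu}|<w$. For $\nu<\nu'$, the sum $c_{u_\nu}+c_{u_{\nu'}}$ differs by less than $3w$ from the sum belonging to some edge. Both sums are multiples of $3w$, so they are equal. Hence $\{u_\nu,u_{\nu'}\}$ is that edge, and the $u_\nu$ form a clique.

Testing (29) at an $\varepsilon$-minimizer therefore decides the clique problem. An algorithm as in the statement would do so in time $\tilde g(k)n^{o(k)}$ with $\tilde g$ computable. □

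On these problems, Corollary 2.8 applies with $\varrho=4$ and gives the exponent $O(D)$.

### 3.3 Convolution and an application from medical imaging

Let $\Omega\subset\mathbb R^d$ be a bounded domain and $X_1=X_2=L^2(\Omega)$, with functions extended by zero. For

$$B(f,\mu)(s)=\int f(t)\mu(t-s)\,dt,\qquad Y=L^2(\mathbb R^d),$$

the operator $T_v$ has the kernel $v(t-t')$ on $\Omega\times\Omega$. So (7) holds with $p=2$ and $b=|\Omega|^{1/2}$, and $D(\varrho)\le\lceil16|\Omega|\varrho^2\rceil$.

Here it matters that the branching directions may change. On $\Omega=(0,1)$ the functions $f_n(t)=\cos nt$ tend weakly to zero, but $B(f_n,f_n)(s)=\frac12(1-|s|)\cos ns+O(1/n)$ for $|s|\le1$. Thus one cannot make $\|B\|$ arbitrarily small by removing finitely many fixed directions.

We turn to single photon emission computed tomography (SPECT). Let $d=2$ and $Y=L^2(\mathbb R\times S^1)$, and let $\mu_0\ge0$ be a measurable reference attenuation. Write $x=s\theta^\perp+t\theta$ and

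$$w(x,\theta)=\exp\Big(-\int_0^\infty\mu_0(x+\tau\theta)\,d\tau\Big)\in[0,1].$$

The bilinear approximation of the attenuated Radon transform used in [18, Section 3.2] is (4) with

$$Af(s,\theta)=\int_{\mathbb R}w(x,\theta)f(x)\,dt,\qquad B(f,\mu)(s,\theta)=-\int_{\mathbb R}w(x,\theta)f(x)\int_0^\infty\mu(x+\tau\theta)\,d\tau\,dt. \tag{30}$$

**Proposition 3.2** *The operators (30) are bounded, and (7) holds for every $p>2$. In particular, $F$ is weakly sequentially closed, and $D(\varrho)<\infty$ for all $\varrho$.*

Proof: Boundedness of $A$ follows from the Cauchy–Schwarz inequality on each line.

Let $\mathcal R$ be the Radon transform in the plane. We use the inequality $\|\mathcal Rg\|_{L^3(\mathbb R\times S^1)}\le C\|g\|_{L^{3/2}(\mathbb R^2)}$ of Oberlin and Stein [17]. If $g\ge0$ is supported in a set of diameter $r$, Hölder's inequality on each line gives $\mathcal Rg\le r^{1/4}(\mathcal R(g^{4/3}))^{3/4}$. Therefore

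$$\|\mathcal Rg\|_{L^4}\le Cr^{1/4}\|g\|_{L^2}. \tag{31}$$

Put $l_i=2^{-i}\operatorname{diam}\Omega$ for $i\ge0$. Let $B^i$ be obtained by restricting the inner integral in (30) to $l_i/2<\tau\le l_i$, and define $T_v^i$ from $B^i$ by (5). We estimate two norms of $T_v^i$.

Tile the plane by squares $E$ of side $l_i$, and let $E^*$ be the concentric square of side $3l_i$. Then

$$|B^i(f,\mu)|\le\sum_E\mathcal R(|f|1_E)\,\mathcal R(|\mu|1_{E^*}).$$

By (31) and the bounded overlap of the squares $E^*$,

$$\|B^i(f,\mu)\|\le Cl_i^{1/2}\sum_E\|f1_E\|\,\|\mu1_{E^*}\|\le3Cl_i^{1/2}\|f\|\|\mu\|.$$

So $B=\sum_iB^i$ is bounded, and $\|T_v^i\|\le3Cl_i^{1/2}\|v\|$.

The substitution $x'=x+\tau\theta$, $dx'=\tau\,d\tau\,d\theta$, shows that $T_v^i$ has the kernel $-v(x\cdot\theta^\perp,\theta)\,w(x,\theta)/\tau$ on the set $l_i/2<|x'-x|\le l_i$. Hence

$$\|T_v^i\|_{S_2}^2\le\int_{l_i/2}^{l_i}\frac{d\tau}\tau\int_{S^1}\int_\Omega v(x\cdot\theta^\perp,\theta)^2\,dx\,d\theta\le(\ln2)\,l_0\|v\|^2 .$$

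For $p>2$, the two estimates give

$$\|T_v^i\|_{S_p}\le\|T_v^i\|_{S_2}^{2/p}\,\|T_v^i\|^{1-2/p}\le C_{\Omega,p}\,2^{-i(1/2-1/p)}\|v\|.$$

Summation over $i$ proves (7). Weak closedness follows from Lemma 2.1. □

For both convolution and bilinear SPECT, TP/BD thus converges to the set of global minimizers for all data. For $\alpha\sim\delta$ and a fixed tolerance, its iteration count is polynomial in $1/\delta$ whenever the solution satisfies (8), however large $\varrho_0$ is. The count is $O(\delta^{-1/2})$ when $\kappa>0$.
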